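# Efficient Approximation Schemes for Total Weighted Completion Time on One Machine under Planar and Minor-Free Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic efficient polynomial time approximation scheme for the single machine problem $1|r_j,prec|\sum w_jC_j$ when the precedence graph, with directions ignored, excludes a fixed minor. To our knowledge, no ratio below 2 was known even for planar graphs without release times. We show that the problem is (weakly) NP-hard already on oriented trees. Among graph classes closed under topological minors the scheme goes as far as one can hope: every such class that it does not cover is as hard to approximate as the general problem. The main tool is a new separator theorem for minor-free digraphs. After a small fraction of the weight is disregarded, a constant number of directed paths intercept all directed paths between the two sides of a balanced partition. The same algorithm handles interval orders, two-dimensional orders, convex bipartite orders, and orders of bounded width, all with release times.

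**Key words.** scheduling, precedence constraints, total completion time, approximation schemes, minor-free graphs, path separators

**AMS subject classifications.** 68W25, 90B35, 05C83, 06A07

## 1. Introduction.

In the problem $1|r_j,prec|\sum w_jC_j$, jobs with processing times, weights, and release times are to be executed without interruption on one machine. An acyclic digraph, the *precedence graph*, specifies which jobs have to wait for which. The goal is a schedule with the smallest weighted sum of completion times.

The problem is strongly NP-hard with precedence constraints alone [14, 15] and with release times alone [16]. Without precedence constraints it has a polynomial time approximation scheme (PTAS) [2]. With arbitrary precedence constraints there is a 2-approximation in the absence of release times [11] and a $(2+\epsilon)$-approximation in their presence [19]. A PTAS would imply randomized subexponential algorithms for NP [6], and the factor 2 is optimal under a variant of the unique games conjecture [7].

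Much work has therefore gone into identifying precedence structures that allow a better ratio, mostly without release times. Exact polynomial algorithms exist for rooted trees [12], series-parallel orders [14], and two-dimensional orders [4, 8]. Improving on Woeginger [21], Ambühl et al. [5] obtained the ratio $2-2/f$ for orders of fractional dimension $f$, given a suitable realizer. This yields $4/3$ for convex bipartite orders and $3/2$ for interval orders. Sitters [18] then found a PTAS for interval orders, as an application of the decomposition that he developed for the traveling repairman problem.

For routing, the schemes in [18] cover planar graphs. For scheduling, none of the methods above does. Planar orders contain arbitrarily large standard examples [13], so their fractional dimension is unbounded. Ordinary vertex separators do not seem to help either. A job with negligible weight and processing time cannot be ignored, because it passes on precedence constraints, and the separators are too large for the positions of their jobs to be guessed.

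In this paper we give an efficient approximation scheme for every class of precedence graphs that excludes a fixed minor, with arbitrary weights, processing times, and release times. (See Theorem 3.4.) This leads to a dichotomy. A graph class closed under topological minors either has such a scheme or is as hard to approximate as the unrestricted problem. (See Theorem 3.5.) An exact polynomial algorithm is unlikely even without release times: if the edges of a tree may be oriented arbitrarily, then the problem is NP-hard. (See Theorem 3.6.)

The scheme rests on two ideas. In [18], the structure of interval orders is used to guess time windows that make *all* precedence constraints between different time slots hold automatically. Our first observation is that much less is needed. It is enough to split the jobs into light parts and to guess away the constraints *between* parts. Inside the parts the order may be arbitrary, because a vertex of a suitable linear program is integral on all but a few parts. We call the orders for which this is possible *separable*. (See Theorem 2.11.) Interval orders are the simplest example, and two-dimensional orders, convex bipartite orders, and orders of bounded width are separable too. (See Theorem 4.1.)

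The second and main ingredient is that minor-free digraphs are separable. Thorup [20] showed that a planar digraph can be cut into layers that have separators made of a few directed paths. His proof uses the embedding. Abraham and Gavoille [1] found path separators for minor-free graphs, but in the undirected setting. We prove a directed separator theorem for every excluded minor, in which a small part of the weight may be disregarded. (See Theorem 3.2.) The proof grows a clique minor as in Alon, Seymour, and Thomas [3], makes layer cuts in the spirit of Plotkin, Rao, and Smith [17], and measures distance by changes of direction as in [20]. The new point is that the branch sets may consist of arbitrarily many directed paths, while only a constant number of them are seen by most of the weight. As a by-product, reachability in minor-free digraphs has labels of polylogarithmic length. (See Corollary 4.3.)

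All our scheduling results are for one machine, and we do not improve the ratio for arbitrary precedence constraints.

**Efficient schemes.** An efficient PTAS (EPTAS) returns a $(1+\epsilon)$-approximate solution in time $f(\epsilon)$ times a polynomial in the input size whose degree does not depend on $\epsilon$. We make no attempt to keep $f$ small. All algorithms below are deterministic.

**Outline.** Section 2.1 reduces the problem to approximation with an additive error, and section 2.2 gives the additive approximation for separable orders. Section 3.1 proves the separator theorem, section 3.2 applies it, and section 3.3 shows hardness on trees. Section 4 treats other orders and further consequences.

## 2. Scheduling under separable precedence constraints.

DEFINITION 2.1. *An instance consists of a set $J$ of $n$ jobs, nonnegative integers $p_j,w_j,r_j$ for $j\in J$, and an acyclic digraph $G$ on $J$. We write $u\preceq v$ if $G$ has a directed path from $u$ to $v$, and $u\prec v$ if moreover $u\ne v$. A schedule is an ordering of $J$ in which $u$ comes before $v$ whenever $u\prec v$. Each job $j$ starts as soon as it is released and the previous job is finished, and it completes $p_j$ later, at time $C_j$. The value of the schedule is $\sum_j w_jC_j$.*

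We assume that $r_u\le r_v$ whenever $u\prec v$. Raising release times to achieve this changes no completion time. Looking back to the last idle moment, we see that for each job $j$ there is a job $i$, equal to $j$ or scheduled earlier, with

$$C_j=r_i+(\text{total processing time of the jobs from } i \text{ up to and including } j).\tag{2.1}$$

For $U\subseteq J$, we write $p(U)$ and $w(U)$ for the total processing time and weight. By $\mathrm{OPT}(U)$ we denote the optimal value for the jobs of $U$ under the restriction of $\preceq$ to $U$, and $\mathrm{OPT}=\mathrm{OPT}(J)$. A *measure* is a nonnegative rational function on the jobs with total at most 1.

DEFINITION 2.2. *A gate is a pair of functions $\mathrm{out}:J\to\mathbb Z\cup\{+\infty\}$ and $\mathrm{in}:J\to\mathbb Z\cup\{-\infty\}$ such that $\mathrm{out}(u)\le \mathrm{in}(v)$ implies $u\preceq v$. If this inequality holds, then the pair $(u,v)$ passes through the gate.*

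Any chain $c_1\prec\dots\prec c_m$, and in particular any directed path, defines a gate by

$$\mathrm{out}(u)=\min\{i\mid u\preceq c_i\},\qquad \mathrm{in}(v)=\max\{i\mid c_i\preceq v\}.\tag{2.2}$$

Here the minimum of the empty set is $+\infty$ and its maximum is $-\infty$. If some directed path from $u$ to $v$ meets the chain, then $(u,v)$ passes through this gate.

DEFINITION 2.3. *Let $\mu$ be a measure and $0<\eta<1$. An $\eta$-separation consists of a set $Z\subseteq J$, a partition of $J\setminus Z$ into parts, and a family of gates, such that*

(i) *$\mu(Z)\le\eta$;*

(ii) *each part is a single job or has measure at most $\eta$;*

(iii) *each pair $u\prec v$ whose jobs lie in different parts passes through one of the gates.*

*A class of orders is separable if, for each order in the class and all $\mu$ and $\eta$, an $\eta$-separation with at most $k(\eta)$ gates can be computed in time $f(\eta)$ times a fixed polynomial. The functions $k$ and $f$ may depend only on the class.*

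The following simple fact is used several times.

LEMMA 2.4. *Let $\gamma>0$. A sequence of items with nonnegative weights of total at most $T$ can be cut into at most $2T/\gamma+1$ intervals, each of which is a single item or has weight at most $\gamma$.*

*Proof.* From left to right, make each interval as long as is allowed. Any two consecutive intervals then have total weight more than $\gamma$. ∎

### 2.1. A decomposition theorem.

The reduction in this subsection is the decomposition of Sitters [18], which was extended to release times by Sitters and Yang [19]. We state it in terms of additive errors and include the short proof.

DEFINITION 2.5. *An algorithm has additive error $\xi$ if, given $U\subseteq J$ and a positive number $H\ge \max_{j\in U}r_j+p(U)$, it returns a schedule for $U$ of value at most $\mathrm{OPT}(U)+\xi H\,w(U)$.*

By (2.1), every schedule for $U$ ends by time $H$.

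**Algorithm DECOMPOSE:**

1) **Approximate:** Run the 3-approximation algorithm of Hall et al. [11] for $1|r_j,prec|\sum w_jC_j$. Call its completion times $\bar C_j$, and let $J_0=\{j\mid \bar C_j=0\}$.

2) **Partition:** Let $a=\lceil 30/\epsilon\rceil$. For an offset $b\in\{0,\dots,a-1\}$ and $i\ge1$, put $t_i=2^{a(i-1)-b}$ and $J_i=\{j\mid t_i\le \bar C_j<t_{i+1}\}$.

3) **Solve subproblems:** For each nonempty $J_i$ with $i\ge 1$, compute a schedule $\sigma_i$ with additive error $\xi=2^{-a-1}$, using $H=2t_{i+1}$.

4) **Concatenate:** Schedule $J_0$ as in step 1, followed by $\sigma_1,\sigma_2,\dots$. Return the best result over all $b$.

THEOREM 2.6. *Algorithm DECOMPOSE returns a schedule of value at most $(1+\epsilon)\mathrm{OPT}$.*

*Proof.* If $u\prec v$, then $\bar C_u\le\bar C_v$, so the concatenation is a schedule. The jobs of $J_0$ complete at time 0. In step 1, all jobs of $J_i$ are released and processed before $t_{i+1}$, so the choice of $H$ is allowed. Hence $\sigma_i$ ends by time $2t_{i+1}$ and has value at most $\mathrm{OPT}(J_i)+t_iw(J_i)$.

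If we delay $\sigma_i$ by $4t_i$, then it lies within $[4t_i,4t_{i+1}]$. These intervals do not overlap, so the concatenation delays no job of $J_i$ by more than $4t_i$. Deleting jobs from a schedule increases no completion time, and so $\sum_i\mathrm{OPT}(J_i)\le \mathrm{OPT}$. With $i(j)$ the index of the set containing $j$, the value of the concatenation is at most

$$\mathrm{OPT}+5\sum_{j\notin J_0}w_jt_{i(j)}.$$

As $b$ varies, $t_{i(j)}$ takes $a$ different values, all of them powers of two not exceeding $\bar C_j$. Their average is at most $2\bar C_j/a$. Thus some offset gives value at most $\mathrm{OPT}+(10/a)\cdot3\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}$. ∎

### 2.2. An additive approximation for the subproblems.

Fix $U$, $H$, and $0<\xi\le1$ as in Definition 2.5. Let $W=w(U)$, which we may assume to be positive. Put

$$\kappa=\lceil 6/\xi\rceil,\qquad K=2\kappa,\qquad \theta=H/\kappa,\qquad \eta=\xi/(16K^2).$$

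Define $\mu(j)=\frac12(p_j/H+w_j/W)$ for $j\in U$ and $\mu(j)=0$ otherwise. Compute an $\eta$-separation for $\mu$, with $k\ge1$ gates, and restrict it to $U$.

#### 2.2.1. Labelings.

We describe schedules by giving each job a label in $\{1,\dots,K\}$. With label $g$ we associate the time $\rho_g=\lceil g/2\rceil\theta$. A labeling $\ell$ of a subset of $U$ is *valid* if, on that subset, $r_j\le\rho_{\ell(j)}$ for all $j$ and $\ell(u)\le\ell(v)$ for all $u\prec v$. Let $P_\ell(f,g)$ be the total processing time of the jobs with a label in $\{f,\dots,g\}$, and put

$$T_\ell(g)=\max_{f\le g}\,\big(\rho_f+P_\ell(f,g)\big).$$

LEMMA 2.7. *Let $D\subseteq U$, and let $\ell$ be a valid labeling of $U\setminus D$. Then we can find a schedule for $U$ in which each $j\notin D$ completes by time $T_\ell(\ell(j))+p(D)$.*

*Proof.* Give each $z\in D$ the smallest label $g$ for which $\rho_g\ge r_z$ and $g\ge\ell(u)$ for all $u\prec z$ in $U\setminus D$. The label $K$ qualifies, since $\rho_K=H$. If $z\prec v$, then $r_z\le r_v$ and each predecessor of $z$ is a predecessor of $v$. Hence the label of $v$ qualifies for $z$, whether or not $v\in D$. So the extended labeling is valid.

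Order the jobs by label, and order the jobs with equal labels consistently with $\prec$. Apply (2.1) to $j\notin D$, and let $f\le\ell(j)$ be the label of the job $i$. This gives $C_j\le\rho_f+P_\ell(f,\ell(j))+p(D)$. ∎

LEMMA 2.8. *There are a valid labeling $\ell^*$ of $U$ and numbers $e_1,\dots,e_K\in\{\theta,2\theta,\dots,K\theta\}$ such that $T_{\ell^*}(g)\le e_g$ for all $g$ and*

$$\sum_{j\in U}w_je_{\ell^*(j)}\le \mathrm{OPT}(U)+3\theta W.$$

*Proof.* Take an optimal schedule for $U$, with completion times $C^*_j\le H$. For $s=1,\dots,\kappa$, slot $s$ is the interval $[(s-1)\theta,s\theta)$, except that the last slot also contains $H$. A job that starts in slot $s$ gets label $2s-1$ if it completes by time $s\theta$, and label $2s$ otherwise. Labels do not decrease along the schedule, and each even label is used at most once. A job with label $g$ starts in $[\rho_g-\theta,\rho_g]$. In particular, the labeling is valid.

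Let $j$ have label $g$, and let $f\le g$. All jobs with a label in $\{f,\dots,g\}$ start at or after $\rho_f-\theta$. They also complete by $C_j^*+\theta$. Indeed, for even $g$ the job $j$ is the last of them, and for odd $g$ they complete by $\rho_g\le C_j^*+\theta$. Therefore $T_{\ell^*}(g)\le C_j^*+2\theta$.

For every label $g$ we have $\theta\le T_{\ell^*}(g)\le2H=K\theta$. Let $e_g$ be $T_{\ell^*}(g)$ rounded up to a multiple of $\theta$. Then $e_{\ell^*(j)}\le C_j^*+3\theta$ for all $j$. ∎

#### 2.2.2. Guessing at the gates.

To *guess* something means to try all possibilities; at the end we keep the best feasible schedule found. We guess $e_1,\dots,e_K$. We also guess the label $\ell^*(j)$ of each job with $\mu(j)>\eta$. There are fewer than $1/\eta$ such jobs, and each is a part by itself.

A *window constraint* is a condition of the form $\ell(j)\le g$ or $\ell(j)>g$ on a single job. The next lemma plays the role that [18, Lemma 3.6] plays for interval orders.

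LEMMA 2.9. *With at most $(4kK/\eta+1)^{kK}$ possibilities, we can guess a set $Z_1\subseteq U$ with $\mu(Z_1)\le\eta$ and window constraints on $U\setminus Z_1$ with the following properties.*

(P1) *The labeling $\ell^*$ satisfies the constraints.*

(P2) *If $\ell$ satisfies the constraints and a pair $(u,v)$ of jobs in $U\setminus Z_1$ passes through one of the gates, then $\ell(u)\le\ell(v)$.*

*Proof.* Fix a gate and a label $g$. Let $m$ be the largest value of $\mathrm{in}(v)$ over the jobs $v\in U$ with $\ell^*(v)\le g$, or $-\infty$ if there is no such job. Consider the constraints

(a) $\ell(u)\le g$ for all $u$ with $\mathrm{out}(u)\le m$;

(b) $\ell(v)>g$ for all $v$ with $\mathrm{in}(v)>m$.

The labeling $\ell^*$ satisfies (b) by the choice of $m$. It satisfies (a) because $\mathrm{out}(u)\le m$ implies $u\preceq v$ for a job $v$ that attains the maximum. Conversely, suppose that $\ell$ satisfies (a) and (b), that $\mathrm{out}(u)\le\mathrm{in}(v)$, and that $\ell(v)=g$. Then $\mathrm{in}(v)\le m$ by (b), and so $\ell(u)\le g$ by (a). Imposing these constraints for all gates and labels gives (P1) and (P2).

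It remains to bound the number of guesses for $m$. Sort the values taken by $\mathrm{out}$ and $\mathrm{in}$, together with $-\infty$. Give the value $x$ the weight $\mu(\{j\mid\mathrm{out}(j)=x\})+\mu(\{j\mid\mathrm{in}(j)=x\})$. Apply Lemma 2.4 with $T=2$ and $\gamma=\eta/(kK)$, and guess only the interval that contains $m$.

If this interval is a single value, then we know $m$. Otherwise, put into $Z_1$ all jobs whose out-value or in-value lies in the interval. They have measure at most $\gamma$, and for all other jobs the comparisons in (a) and (b) are determined by the interval. There are $kK$ combinations of a gate and a label, which gives both bounds. ∎

#### 2.2.3. The linear program and the schedule.

Assume that all guesses are correct, and let $U'=U\setminus(Z\cup Z_1)$. For $j\in U'$ and $0\le g\le K$, the variable $x_{j,g}$ stands for the statement $\ell(j)\le g$. Let $\Pi$ be the polytope defined by the following conditions.

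- $0=x_{j,0}\le x_{j,1}\le\dots\le x_{j,K}=1$ for all $j$.
- $x_{v,g}\le x_{u,g}$ whenever $u\prec v$ lie in the same part.
- $x_{j,g}=0$ whenever $g\ge1$ and $\rho_g<r_j$.
- The variables determined by the window constraints and by the guessed labels are fixed at 0 or 1.

The linear program minimizes

$$\sum_{j\in U'}w_j\sum_{g=1}^K e_g\,(x_{j,g}-x_{j,g-1})$$

over $x\in\Pi$, subject to the side constraints

$$\rho_f+\sum_{j\in U'}p_j\,(x_{j,g}-x_{j,f-1})\le e_g\qquad(1\le f\le g\le K).\tag{2.3}$$

The restriction of $\ell^*$ to $U'$ is feasible. So the optimal value is at most $\mathrm{OPT}(U)+3\theta W$. Let $x$ be an optimal vertex. The dimension argument in the next proof is standard for problems with few side constraints; see, for example, [10].

LEMMA 2.10. *The vertex $x$ is integral on all but at most $K^2$ parts.*

*Proof.* No condition defining $\Pi$ involves two different parts. Hence $\Pi$ is a product of polytopes, one for each part. Each factor is defined by inequalities between two variables and by fixing variables at 0 or 1. Such a system is totally unimodular, so the factors have integral vertices.

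Let $F$ be the smallest face of $\Pi$ containing $x$. There are at most $K^2$ side constraints. If $\dim F>K^2$, then some nonzero direction parallel to $F$ leaves all left-hand sides in (2.3) unchanged. We could then move from $x$ both ways along this direction, which is impossible at a vertex. So $\dim F\le K^2$. The face $F$ is a product of faces of the factors, and all but at most $K^2$ of these are vertices. ∎

THEOREM 2.11. *The problem $1|r_j,prec|\sum w_jC_j$ has an EPTAS on every separable class of orders.*

*Proof.* Let $D$ consist of $Z$, $Z_1$, and the parts on which $x$ is fractional. Each of these parts has measure at most $\eta$, since the labels of heavier jobs were fixed. Thus $\mu(D)\le(K^2+2)\eta\le2K^2\eta$.

On $U\setminus D$, the vector $x$ describes a labeling $\ell$. It respects the release times and the order inside each part by the definition of $\Pi$. It respects the order between parts by Definition 2.3(iii) and (P2). So $\ell$ is valid.

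Every job contributes a nonnegative amount to the objective and to (2.3). Hence $T_\ell(g)\le e_g$ for all $g$, and $\sum_{j\notin D}w_je_{\ell(j)}\le\mathrm{OPT}(U)+3\theta W$. Apply Lemma 2.7, and recall that the jobs of $D$ complete by time $H$. Since $p(D)\le2\mu(D)H$ and $w(D)\le2\mu(D)W$, the value of the schedule is at most

$$\mathrm{OPT}(U)+3\theta W+p(D)W+w(D)H\le \mathrm{OPT}(U)+\Big(\frac3\kappa+8K^2\eta\Big)HW\le\mathrm{OPT}(U)+\xi HW.$$

The number of guesses depends only on $\xi$ and the class. For each guess we solve one linear program with $O(nK)$ variables. Theorem 2.6 completes the proof. ∎

## 3. Planar and minor-free precedence graphs.

Minors, components, connectivity, and adjacency in a digraph refer to the underlying undirected graph. A *dipath* is a directed path, possibly a single vertex. A dipath *between* two vertices may run in either direction.

### 3.1. A separator theorem.

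Let $G$ be a digraph on $V$ without a $K_h$ minor. In this subsection $G$ need not be acyclic. Let $\mu$ be a measure with $\mu(V)=1$ in which no vertex has measure more than $1/2$. Given $0<\zeta<1$, put

$$\delta=\frac{\zeta}{4h},\qquad R=\Big\lceil\frac{2}{\delta\zeta}\Big\rceil.$$

Two vertices of a set $C$ are *linked in $C$* if $G[C]$ contains a dipath between them. Suppose that $G[C]$ is connected, and fix a root $x\in C$. The *depth* $d(v)$ of $v\in C$ is the smallest $t$ for which there is a sequence $x=x_0,x_1,\dots,x_t=v$ with consecutive vertices linked in $C$. Thus

$$|d(u)-d(v)|\le1\quad\text{whenever } u \text{ and } v \text{ are linked in } C.\tag{3.1}$$

The algorithm below maintains a shrinking set $C$, a subset $M\subseteq C$ of *live* vertices, a set $Z_0$ of disregarded vertices, and a list of *branch sets*. Each branch set $B$ comes with a family $\mathcal P_B$ of dipaths and a vertex set $Z_B$. The *live measure* of a set is the measure of its live vertices. Initially $C=M=V$, and $Z_0$ and the list are empty.

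**Algorithm SPLIT:**

1) **Select:** If no component of $G[C]$ has live measure more than $1/2$, stop. Otherwise replace $C$ by that component and $M$ by $M\cap C$. Remove from the list all branch sets that have no neighbor in $C$.

2) **Layer:** Pick any root $x\in C$ and compute the depths. Let $m$ be a median depth: the sets $\{d\le m\}$ and $\{d\ge m\}$ both have live measure at least $\mu(M)/2$.

3a) **Cut:** If $\{d>m+R\}$ has live measure more than $\delta$, choose $s\in\{m+1,\dots,m+R\}$ such that $\{d=s\}$ has live measure at most $1/R$. Add the live vertices of depth $s$ to $Z_0$. Replace $C$ by $\{d\le s\}$ and $M$ by $M\cap\{d<s\}$, and go to step 1.

Otherwise, if $\{d<m-R\}$ has live measure more than $\delta$, choose $s\in\{m-R,\dots,m-1\}$ in the same way. Add the live vertices of depth $s$ to $Z_0$. Replace $C$ by $\{d\ge s\}$ and $M$ by $M\cap\{d>s\}$, and go to step 1.

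3b) **Grow:** If neither case applies, do the following for each branch set on the list. Pick a neighbor $y\in C$ of the branch set and a sequence $x=x_0,\dots,x_t=y$ of consecutively linked vertices with $t=d(y)$. For $i=1,\dots,t$, pick a dipath in $G[C]$ between $x_{i-1}$ and $x_i$, and call it a *segment of index $i$*. The single vertex $x$ is a segment of index 0.

Let $B$ be the union of all these segments. Let $\mathcal P_B$ consist of the segments whose index differs from $m$ by at most $R+2$, and put
$$Z_B=\{v\in M\mid |d(v)-m|>R\}.$$
Add $B$ to the list, remove it from $C$ and $M$, and go to step 1.

Steps 3a and 3b both shrink $C$, so the algorithm runs in polynomial time. We record one property of step 3b. A vertex on a segment of index $i\ge1$ is linked to both $x_{i-1}$ and $x_i$, so its depth is $i-1$ or $i$. Together with (3.1), this gives the following for the sets $C$ and $M$ at the start of the step:

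$$\text{if } v\in M\setminus Z_B \text{ is linked in } C \text{ to } y\in B,\text{ then } y \text{ lies on a dipath of }\mathcal P_B.\tag{3.2}$$

The case $y=v$ is included.

LEMMA 3.1. *The following statements hold initially and after every step.*

(i) *$C\setminus M\subseteq Z_0$.*

(ii) *The branch sets on the list are connected, pairwise disjoint, pairwise adjacent, and disjoint from $C$. In particular, there are fewer than $h$ of them.*

(iii) *Let $Q$ be a dipath of $G$ that has an end $v\in M$ and is not contained in $C$. Walk along $Q$ from $v$, and let $y$ be the first vertex outside $C$. Then $y$ belongs to a branch set $B$ on the list, and $v\in Z_B$ or $y$ lies on a dipath of $\mathcal P_B$.*

*Proof.* Statement (i) is immediate. For (ii), a new branch set is connected, lies in the current set $C$, and contains a neighbor of each branch set on the list. A list of $h$ branch sets would form a $K_h$ minor.

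Statement (iii) holds initially, since no dipath leaves $V$. In step 1, the first vertex at which $Q$ leaves the chosen component lies outside the old set $C$. So (iii) applies to it. The branch set that contains this vertex has a neighbor in the component and stays on the list.

Now consider step 3a or 3b. Let $C'$ and $M'$ be the new sets, let $v\in M'$, and let $y$ be the first vertex of $Q$ outside $C'$. If $y\notin C$, then $y$ is also the first vertex outside $C$, and we are done by induction. Otherwise $y\in C\setminus C'$, and $v$ and $y$ are linked in $C$. In step 3a this contradicts (3.1), because $d(v)$ and $d(y)$ lie strictly on opposite sides of $s$. In step 3b, the vertex $y$ belongs to the new branch set, and (3.2) gives the claim. ∎

THEOREM 3.2. *Let $G$ be a digraph on $V$ without a $K_h$ minor. Let $\mu$ be a measure with $\mu(V)=1$ and $\mu(v)\le1/2$ for all $v$, and let $0<\zeta<1$. In polynomial time we can find sets $S,Z\subseteq V$ and a family $\mathcal P$ of $O(h^3/\zeta^2)$ dipaths such that*

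(i) *$1/4\le\mu(S)\le1/2$ and $\mu(Z)\le\zeta$;*

(ii) *every dipath of $G$ between a vertex of $S\setminus Z$ and a vertex of $V\setminus(S\cup Z)$ meets a member of $\mathcal P$.*

*Proof.* Run Algorithm SPLIT. Let $\mathcal P$ be the union of the families $\mathcal P_B$ over the branch sets on the final list. Let $Z$ be the union of $Z_0$ and the sets $Z_B$ of these branch sets.

Each $\mathcal P_B$ has at most $h(2R+5)$ members, so $|\mathcal P|\le h^2(2R+5)=O(h^3/\zeta^2)$. Each $Z_B$ has measure at most $2\delta$, since step 3a did not apply when $B$ was created. Each execution of step 3a lowers $\mu(M)$ by more than $\delta$ and adds measure at most $1/R$ to $Z_0$. As $\mu(M)$ never increases,

$$\mu(Z)\le\frac1{\delta R}+2\delta h\le\zeta.$$

Next we define *pieces*. For each component of the final graph $G[C]$, its set of live vertices is a piece. If the last step before stopping was 3b, then in addition each vertex that was removed from $M$ in that step is a piece by itself.

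Every piece has measure at most $1/2$. The pieces are disjoint, and their total measure exceeds $1/4$. Indeed, if the algorithm stopped at once, then the total is 1. Otherwise, $\mu(M)>1/2$ held before the last execution of step 3a or 3b. The pieces contain at least half of this measure after step 3a, and all of it after step 3b.

If some piece has measure at least $1/4$, let $S$ be that piece. If not, add pieces to $S$ until its measure first reaches $1/4$. This proves (i).

For (ii), let $Q$ be a dipath between $v\in S\setminus Z$ and $u\notin S\cup Z$. If $v$ is one of the additional one-vertex pieces, then $v$ itself lies on a member of $\mathcal P$ by (3.2). Otherwise $v$ is a live vertex of a component $C_1$ of $G[C]$ whose live vertices all belong to $S$. By Lemma 3.1(i), $C_1\subseteq S\cup Z$, and so $u\notin C_1$. Hence $Q$ leaves $C_1$, which it can only do by leaving $C$. Since $v\notin Z$, Lemma 3.1(iii) shows that $Q$ meets a member of $\mathcal P$. ∎

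The vertices of $Z$ are not deleted from the graph: statement (ii) also covers dipaths that run through $Z$. This matters for scheduling, where disregarded jobs still pass on precedence constraints.

### 3.2. The approximation scheme.

LEMMA 3.3. *For each $h$, the orders given by precedence graphs without a $K_h$ minor form a separable class.*

*Proof.* Let $\mu$ and $\eta$ be given. Put $L=\lceil\log_{4/3}(1/\eta)\rceil$ and $\zeta=\eta/L$. Start with the single part $J$. As long as some part $X$ has at least two jobs and $\mu(X)>\eta$, split it as follows.

If $X$ contains a job $v$ with $\mu(v)>\mu(X)/2$, replace $X$ by $\{v\}$ and $X\setminus\{v\}$, and record the one-vertex dipath $v$. Otherwise, apply Theorem 3.2 to the whole graph $G$, with the measure that equals $\mu/\mu(X)$ on $X$ and zero elsewhere. Call the result $S,Z',\mathcal P$. Record the dipaths of $\mathcal P$, move $X\cap Z'$ to $Z$, and replace $X$ by $(X\cap S)\setminus Z'$ and $X\setminus(S\cup Z')$.

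Each new part is a single job or has measure at most $\frac34\mu(X)$. So there are at most $L$ levels of splitting. The parts split at one level are disjoint, and there are fewer than $1/\eta$ of them. Each level therefore adds measure at most $\zeta$ to $Z$, which gives $\mu(Z)\le\eta$. The number of recorded dipaths is $O(h^3L^3/\eta^3)$.

Turn each recorded dipath into a gate by (2.2). If $u\prec v$ lie in different final parts, consider the split that separated them. Any dipath from $u$ to $v$ meets a dipath recorded at that split. So $(u,v)$ passes through a gate. ∎

Together with Theorem 2.11, this proves our main result.

THEOREM 3.4. *For every fixed $h$, the problem $1|r_j,prec|\sum w_jC_j$ has a deterministic EPTAS on precedence graphs without a $K_h$ minor. In particular, this holds for planar precedence graphs and for those of bounded genus or bounded treewidth.*

The result cannot be improved to a fully polynomial scheme unless P = NP, since the case without arcs is strongly NP-hard [16]. The next theorem shows that excluding a minor is the right condition.

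THEOREM 3.5. *Let $\mathcal G$ be a class of graphs closed under topological minors, and restrict the problem to precedence graphs whose underlying graph is in $\mathcal G$.*

(i) *If $\mathcal G$ misses some graph of maximum degree at most three, then the restricted problem has an EPTAS.*

(ii) *Otherwise, any $\alpha$-approximation algorithm for the restricted problem gives one for arbitrary precedence graphs.*

*Both statements hold with and without release times.*

*Proof.* A graph $F$ of maximum degree at most three is a minor of another graph if and only if it is a topological minor of it. So if $F\notin\mathcal G$, then no member of $\mathcal G$ has a complete minor on $|V(F)|$ vertices. Now (i) follows from Theorem 3.4.

For (ii), take any instance. Replace each job $j$ by a dipath consisting of one dummy job for each arc entering $j$, then $j$ itself, and then one dummy job for each arc leaving $j$. Each original arc now joins its two dummy jobs. Dummy jobs have zero processing time, weight, and release time. The new graph has maximum degree at most three and induces the same order on the original jobs. Schedules can be converted in both directions without changing their value. ∎

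By [6], there is no PTAS in case (ii) unless NP has randomized subexponential algorithms.

### 3.3. Hardness on oriented trees.

Without release times, the problem is easy on a tree whose arcs all point toward a root or all point away from it [12]. For arbitrary orientations this fails. The reduction below uses the classical encoding of linear arrangement costs by precedence constraints [14, 15].

THEOREM 3.6. *The problem $1|prec|\sum w_jC_j$ is weakly NP-hard when the precedence graph is an orientation of a tree.*

*Proof.* We reduce from PARTITION. Let $a_1,\dots,a_q$ be positive integers with sum $2A$. Create a job $c$ of length 1. For each $i$, create jobs $u_i,v_i$ of length $a_i$ and a job $z_i$ of length 0. The arcs are $u_i\to v_i$, $u_i\to z_i$, and $c\to z_i$, and they form an oriented tree. With $\Lambda=2A^2+A+1$ and $N=\Lambda+2A$, take the nonnegative weights

$$w_c=N-2A,\quad w_{u_i}=(N-1)a_i-\Lambda,\quad w_{v_i}=Na_i+\Lambda,\quad w_{z_i}=2a_i.$$

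The value of a schedule equals $N\sum_jp_jC_j+2A\Lambda+\Phi$, where

$$\Phi=\sum_ia_i\,(2C_{z_i}-C_{u_i}-C_c)+\Lambda\sum_i(C_{v_i}-C_{u_i}-a_i).$$

There is no idle time, so $\sum_jp_jC_j$ is the same for all schedules. All terms of $\Phi$ are nonnegative. If a job of positive length is scheduled between some $u_i$ and $v_i$, then $\Phi\ge\Lambda$.

Otherwise the second sum vanishes. The best place for $z_i$ is directly after the later of $u_i$ and $c$, and then $\Phi=\sum_ia_i|C_{u_i}-C_c|$. Let $A+x$ be the sum of the numbers $a_i$ for which $u_i$ is scheduled before $c$. Whatever the order on either side of $c$, we get

$$\Phi=(A+x)^2+(A+x)+(A-x)^2=2A^2+A+2x^2+x.$$

Since $x$ is an integer, $2x^2+x\ge1$ unless $x=0$. Hence a schedule with $\Phi<\Lambda$ exists if and only if the numbers can be split into two sets of sum $A$. ∎

## 4. Other orders and variants.

Separability does not require a sparse precedence graph. It also holds for several dense classes from the scheduling literature. In particular, the scheme for interval orders in [18] can be made efficient and extended to release times.

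THEOREM 4.1. *The problem $1|r_j,prec|\sum w_jC_j$ has an EPTAS for interval orders, orders of bounded width, two-dimensional orders (including series-parallel orders), and convex bipartite orders.*

*Proof.* By Theorem 2.11, it suffices to give $\eta$-separations. In all cases $Z=\emptyset$. The representations used below can be computed in polynomial time by standard methods; see [9].

*Interval orders.* Take intervals $[x_j,y_j]$ with $2n$ distinct integer endpoints such that $u\prec v$ if and only if $y_u<x_v$. Make every job a part, and use the one gate $\mathrm{out}(j)=y_j$, $\mathrm{in}(j)=x_j$.

*Bounded width.* By Dilworth's theorem, a bounded number of chains cover the jobs. Make every job a part, and use the gates (2.2) of these chains.

*Two-dimensional orders.* Here $u\preceq v$ if and only if $x_u\le x_v$ and $y_u\le y_v$, for two numberings $x,y$ of the jobs. List the jobs by $x$, and cut the list into at most $2/\eta+1$ parts by Lemma 2.4. For each boundary between parts, define a gate with $\mathrm{out}(u)=y_u$ for $u$ before the boundary and $\mathrm{in}(v)=y_v$ for $v$ after it. All other values are infinite.

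*Convex bipartite orders.* Here there are jobs $c_1,\dots,c_m$ without predecessors, and the predecessors of each other job $v$ are the $c_i$ with $x_v\le i\le y_v$. For $i=1,\dots,m$ in turn, list the jobs $v$ with $x_v=i$ and then $c_i$. Now $c_i\prec v$ if and only if $v$ is listed before $c_i$ and $i\le y_v$. Cut the list by Lemma 2.4. For each boundary, put $\mathrm{out}(c_i)=i$ for $c_i$ after it and $\mathrm{in}(v)=y_v$ for the other jobs $v$ before it. All remaining values are infinite. ∎

Interval orders are exactly the orders that do not contain two mutually incomparable chains of two jobs. One may replace two by any constant, at the cost of a running time exponent that depends on $\epsilon$.

THEOREM 4.2. *For every fixed $t$, the problem $1|r_j,prec|\sum w_jC_j$ has a PTAS on orders that do not contain $t$ mutually incomparable chains of two jobs.*

*Proof.* We follow section 2.2 with every job a part and $Z=Z_1=\emptyset$. Only Lemma 2.9 has to be replaced. For a label $g$, let $I_g=\{j\in U\mid\ell^*(j)\le g\}$. Let $X_g\subseteq I_g$ be the set of jobs of $U$ that strictly precede some job of $I_g$. Choose a minimal set $S_g\subseteq I_g$ whose strict predecessors in $U$ are exactly $X_g$.

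By minimality, each $s\in S_g$ has a predecessor $u_s\prec s$ that strictly precedes no other member of $S_g$. If a job of $\{u_s,s\}$ were equal to or preceded a job of $\{u_{s'},s'\}$ for $s\ne s'$, then $u_s\preceq s'$. This gives $u_s\prec s'$ or $u_{s'}\prec s'=u_s\prec s$, and both are excluded. So these chains are mutually incomparable, and $|S_g|<t$.

We can therefore guess all sets $S_g$, and with them all $X_g$, among $n^{O(tK)}$ possibilities. Require $\ell(u)\le g$ for $u\in X_g$. Require $\ell(v)>g$ for each $v$ with a strict predecessor in $U\setminus X_g$. The labeling $\ell^*$ satisfies these window constraints. Any labeling that satisfies them has $\ell(u)\le\ell(v)$ for all $u\prec v$, as one sees by taking $g=\ell(v)$. The rest of the analysis is unchanged. ∎

Theorem 3.2 is a statement about reachability and has uses outside scheduling. Thorup [20] obtained reachability labels of $O(\log^2n)$ bits for planar digraphs from his separators. The same approach now works for any excluded minor.

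COROLLARY 4.3. *The vertices of an $n$-vertex digraph without a $K_h$ minor can be given labels of $O(h^3\log^5n)$ bits such that the labels of $u$ and $v$ determine whether $u$ reaches $v$.*

*Proof.* Let $\nu$ be a probability distribution on the vertices with all values at least $n^{-2}$. Split recursively as in Lemma 3.3, until all parts are single vertices. On a part $X$, use the measure $\frac12(1/|X|+\nu(v)/\nu(X))$. A new part $Y$ with at least two vertices satisfies $|Y|/|X|+\nu(Y)/\nu(X)\le3/2$, and hence $|Y|\nu(Y)\le\frac9{16}|X|\nu(X)$. So the number of levels is at most some $L=O(\log n)$. With $\zeta=1/(20L)$, the disregarded vertices have $\nu$-measure at most $1/10$.

Do this in $t=\lceil3\log_2n\rceil$ rounds, with $\nu$ proportional to vertex weights. The weights start at 1, and the weight of a vertex doubles after each round in which it is disregarded. The total weight stays at most $n\cdot1.1^t\le n^2$. Each vertex is therefore disregarded in at most $\log_2n+t\log_21.1<t/2$ rounds. So any two vertices both survive some round.

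For each round that it survives, a vertex stores its side in each of its $O(\log n)$ splits. It also stores its values (2.2) for the $O(h^3\log^2n)$ dipaths of each such split, with $\preceq$ read as reachability. Given the labels of $u\ne v$, find a round that both survive and the split that separates them. Then $u$ reaches $v$ if and only if $\mathrm{out}(u)\le\mathrm{in}(v)$ for one of the dipaths of that split. ∎

Several questions are left open here. We do not know whether the planar case without release times is strongly NP-hard, or whether three-dimensional orders admit a PTAS. Our method also does not extend to parallel machines, where the time needed for a set of jobs depends on the precedence constraints among them, so that Lemma 2.7 fails.
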